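# Round Trips in Parallel Tempering: a Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel tempering (PT) transports samples from a reference distribution to a target through $N+1$ interacting chains, and its efficiency is commonly measured by counting round trips between the two. Syed, Bouchard-Côté, Deligiannidis and Doucet computed the mean round trip time for reversible and non-reversible PT, and deduced that the non-reversible scheme dominates for every annealing schedule. Their proof solves four systems of hitting time equations. We give one short argument that covers both schemes and solves no system. It counts, in two ways, the scans during which the reference chain has no swap partner. We also give a direct proof of the limiting round trip rates as the schedule is refined, under a weaker moment assumption.

## 1 Introduction

Markov chain Monte Carlo algorithms built from local moves can remain for a long time in one mode of a target distribution $\pi$. A standard remedy is to connect $\pi$ to a reference distribution $\pi_0$ that is easy to sample, and to let states travel between the two. This note concerns how long that journey takes.

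### 1.1 Parallel tempering

PT [4, 5] runs one chain for each distribution $\pi^{(\beta_i)}\propto\pi_0^{1-\beta_i}\pi^{\beta_i}$, where $0=\beta_0<\dots<\beta_N=1$. Each iteration, or *scan*, updates every chain locally and then proposes swaps between chains $i$ and $i+1$, either for all even $i$ or for all odd $i$. The stochastic even-odd scheme (SEO, or reversible PT) chooses the parity by tossing a fair coin. The deterministic even-odd scheme (DEO, or non-reversible PT), due to Okabe et al. [10], alternates it.

### 1.2 Round trip times of even-odd schemes

The mean round trip time for SEO goes back to Nadler and Hansmann [9]. It is also an instance of the commute time identity [2], which requires reversibility and so does not cover DEO.

Syed et al. [15, Theorem 1] obtained the formula for both schemes. Their domination result, limiting round trip rate and tuning rules all rest on it. They write first-step equations for the upward and downward hitting times under each scheme. For DEO these are coupled recursions in the index and direction, solved through a change of variables. Later work adapts this computation [8, 14] or takes its result as an input [1, 16]. We know of no earlier proof of the DEO formula by another method.

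### 1.3 Overview of our contributions

In Section 3 we obtain both formulas by counting the scans in which the reference chain is left unpaired. The count uses no hitting time recursion, gambler's ruin probability or stationary distribution of the index process. The two schemes differ only in the last step, where a sum of signs has mean $0$ for SEO and equals $N-1$ on every path for DEO. The whole proof is Appendix A.1.

The tools are classical: the renewal-reward theorem, the argument behind Wald's identity, and the resistance coordinate of a random walk [3]. Martingales have been applied to ruin problems for correlated random walks by Pozdnyakov [11]. The closest idea in the tempering literature is due to Biron-Lattes et al. [1]. They cut a simulated tempering trajectory into tours at the state whose visits we count, and relate tours to round trips. They take the round trip time from [15], whereas we derive it.

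In Section 4 we recover the asymptotic round trip rates of [15, Theorem 3]. The scaling limits in [15, Section 6] are a separate result, which we neither use nor reprove.

## 2 Setup and notation

### 2.1 Swap probabilities

Let $\pi_0$ and $\pi$ have positive densities and put $V=-\log(\pi/\pi_0)$. Write $V^{(\beta)}$ for a variable distributed as $V(X)$ with $X\sim\pi^{(\beta)}$. The mean Metropolis acceptance probability of a swap between parameters $a$ and $b$ is

$$s(a,b)=\mathbb E\Big[\min\big\{1,\,e^{(b-a)(V^{(b)}-V^{(a)})}\big\}\Big]>0,$$

where the two energies are independent. For a schedule $\mathcal P_N=\{\beta_0,\dots,\beta_N\}$ with $N\ge1$, set

$$s_i=s(\beta_{i-1},\beta_i),\qquad r_i=1-s_i,\qquad E(\mathcal P_N)=\sum_{i=1}^N\frac{r_i}{s_i}.$$

### 2.2 The index process

Think of $N+1$ machines, each keeping its state and trading its index when a swap is accepted. At any time, every index in $\{0,\dots,N\}$ belongs to exactly one machine.

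Fix a machine and let $I_n$ be its index at the start of scan $n$. Its *direction* $\varepsilon_n$ is $+1$ if $I_n$ has the parity chosen for that scan, and $-1$ otherwise. The machine is offered the move to $I_n+\varepsilon_n$ if this lies in $\{0,\dots,N\}$, and otherwise it stays where it is. The schemes differ only in how the direction evolves.

* Under SEO, $\varepsilon_n$ is a fair sign independent of $(I_0,\dots,I_n,\varepsilon_0,\dots,\varepsilon_{n-1})$.
* Under DEO, the direction is kept when the machine moves and reversed when it stays. Equivalently,

$$\varepsilon_n+\varepsilon_{n+1}=2(I_{n+1}-I_n).\tag{1}$$

### 2.3 Model assumptions

We work in the model of stationarity and efficient local exploration, in the form used in [15, Sections 3.3–3.4]. Local exploration is treated as refreshing the energies independently of the past. All we need from the model is the following.

> **(ELE)** Given the history $\mathcal F_n=\sigma(I_k,\varepsilon_k:k\le n)$, a move between $i-1$ and $i$ offered at scan $n$ is accepted with probability $s_i$.

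Thus $(I_n,\varepsilon_n)$ is the Markov chain defined in [15, Appendix A], which is also the starting point of the original proof.

### 2.4 Round trips

A machine's first *round trip* begins when its index first steps from $1$ to $0$. A round trip consists of an *ascent*, lasting until the index reaches $N$, and a *descent*, lasting until it next reaches $0$. The following round trip then begins.

The direction on arrival at $0$ is $-1$ under DEO and a fresh fair sign under SEO. By the strong Markov property, the round trips of a machine are therefore i.i.d., with the same law for every machine. Let $T$ be the duration of one of them. If $\mathcal R_n$ is the number completed by all machines in $n$ scans, the *round trip rate* is $\tau=\lim_n\mathbb E[\mathcal R_n]/n$.

This is the notion of round trip whose mean is computed in [15, Appendix B]. The stopping times displayed in [15, Section 3.2] also prescribe the direction at each end. That makes no difference for DEO but changes the formula for SEO, and we treat it in Appendix A.2.

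## 3 Non-asymptotic analysis of round trips

**Theorem 1** ([15, Theorem 1]). *Under (ELE), every schedule $\mathcal P_N$ satisfies*

$$\mathbb E_{\rm SEO}[T]=2(N+1)\big(N+E(\mathcal P_N)\big),\qquad \mathbb E_{\rm DEO}[T]=2(N+1)\big(1+E(\mathcal P_N)\big).$$

See Appendix A.1 for the proof.

Each factor in these formulas counts something. Call a machine *idle* when $(I_n,\varepsilon_n)=(0,-1)$, that is, when it holds the reference chain and has no partner. Half of all scans have an idle machine, and the $N+1$ machines share this role equally. So a machine is idle once per $2(N+1)$ scans on average.

The second factor is the mean number of idle scans in a round trip. If the edge between $i-1$ and $i$ is given length $1/s_i$, every proposal moves the machine by one unit on average, and an ascent must cover the distance $N+E(\mathcal P_N)$. Under DEO, an excess of upward over downward directions supplies $N-1$ units. Under SEO it supplies none on average. The rest comes from idle scans, each of which cancels one downward unit.

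Since $\tau=(N+1)/\mathbb E[T]$, as shown in Step 1 of the proof, the comparison of the schemes follows.

**Corollary 1** ([15, Corollary 1]). *Under (ELE), every schedule $\mathcal P_N$ satisfies*

$$\tau_{\rm SEO}=\frac1{2N+2E(\mathcal P_N)},\qquad \tau_{\rm DEO}=\frac1{2+2E(\mathcal P_N)}.$$

*In particular, $\tau_{\rm DEO}>\tau_{\rm SEO}$ whenever $N>1$.*

## 4 Asymptotic analysis of round trips

We now let the mesh $\|\mathcal P_N\|=\max_i(\beta_i-\beta_{i-1})$ tend to zero. Following [12, 15], the local and global *communication barriers* are

$$\lambda(\beta)=\tfrac12\,\mathbb E\big|V_1^{(\beta)}-V_2^{(\beta)}\big|,\qquad \Lambda=\int_0^1\lambda(\beta)\,d\beta,$$

where $V_1^{(\beta)}$ and $V_2^{(\beta)}$ are independent copies of $V^{(\beta)}$.

**Theorem 2** (cf. [15, Theorem 3]). *Suppose $V^2$ is integrable under $\pi_0$ and $\pi$. There is a constant $C$, depending only on $\pi_0$ and $\pi$, such that every schedule satisfies*

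$$\Lambda\le E(\mathcal P_N)\le\Lambda+C\|\mathcal P_N\|.\tag{2}$$

*Hence, under (ELE), as $\|\mathcal P_N\|\to0$,*

$$\tau_{\rm SEO}\sim\frac1{2N+2\Lambda}\longrightarrow0,\qquad \tau_{\rm DEO}=\frac1{2+2\Lambda}+O(\|\mathcal P_N\|).$$

See Appendix B for the proof. It uses two moments of $V$ where [15] assumes three, and it establishes the lower bound in (2) for all schedules, however coarse.

## 5 Discussion

The advantage of DEO over SEO comes down to the pathwise identity (1), which saves $N-1$ idle scans per round trip on average. That identity does not involve the acceptance probabilities, which explains why the schedule contributes the same term $E(\mathcal P_N)$ to both schemes.

The proof of Theorem 1 holds for arbitrary $s_1,\dots,s_N\in(0,1]$, so it covers other annealing paths, such as those of [16], whenever (ELE) holds. It also adapts to other rules for choosing the parity. Appendix A.2 gives the exact round trip rate for a family that interpolates between SEO and DEO.

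## References

1. M. Biron-Lattes, T. Campbell and A. Bouchard-Côté. Automatic regenerative simulation via non-reversible simulated tempering. arXiv:2309.05578, 2023.
2. A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Comput. Complexity* 6:312–340, 1996.
3. P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. MAA, 1984.
4. C. J. Geyer. Markov chain Monte Carlo maximum likelihood. *Proc. 23rd Symposium on the Interface*, 156–163, 1991.
5. K. Hukushima and K. Nemoto. Exchange Monte Carlo method and application to spin glass simulations. *J. Phys. Soc. Japan* 65:1604–1608, 1996.
6. S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.
7. D. A. Kofke. On the acceptance probability of replica-exchange Monte Carlo trials. *J. Chem. Phys.* 117:6911, 2002.
8. L. Liang, Y. Jia and F. Zhou. Enhancing gradient-based discrete sampling via parallel tempering. arXiv:2502.19240, 2025.
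9. W. Nadler and U. H. E. Hansmann. Generalized ensemble and tempering simulations: a unified view. *Phys. Rev. E* 75:026109, 2007. See also arXiv:0709.3289, Eq. (4).
10. T. Okabe, M. Kawata, Y. Okamoto and M. Mikami. Replica-exchange Monte Carlo method for the isobaric-isothermal ensemble. *Chem. Phys. Lett.* 335:435–439, 2001.
11. V. Pozdnyakov. Martingale approach to gambler's ruin problem for correlated random walks. arXiv:2501.10302, 2025.
12. C. Predescu, M. Predescu and C. V. Ciobanu. The incomplete beta function law for parallel tempering sampling of classical canonical systems. *J. Chem. Phys.* 120:4119, 2004.
13. S. M. Ross. *Stochastic Processes*, 2nd ed. Wiley, 1996.
14. N. Surjanovic, S. Syed, A. Bouchard-Côté and T. Campbell. Parallel tempering with a variational reference. *NeurIPS*, 2022. arXiv:2206.00080.
15. S. Syed, A. Bouchard-Côté, G. Deligiannidis and A. Doucet. Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *J. R. Stat. Soc. B* 84:321–350, 2022. arXiv:1905.02939, whose numbering we follow.
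16. S. Syed, V. Romaniello, T. Campbell and A. Bouchard-Côté. Parallel tempering on optimized paths. *ICML*, 2021. arXiv:2102.07720.

## Appendix A Proof of Theorem 1

We use the renewal-reward theorem [13, Section 3.6] in the following form. Suppose that, after an a.s. finite delay, a process splits into i.i.d. cycles of finite mean length, and that each step earns a reward in $[0,1]$. Then the average reward per step converges, a.s. and in mean, to the mean reward of a cycle divided by its mean length.

The theorem applies to round trips. From any state, with probability at least $(\min_i s_i/2)^{2N+2}$, the parity alternates for the next $2N+2$ steps and the machine has no move rejected. It then makes a full circuit of the states $(i,\varepsilon)$. Hence both the initial delay and $T$ have geometric tails.

### A.1 Counting idle scans

Let $m$ be the mean number of scans for which a machine is idle during one of its round trips.

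**Step 1: count over all machines.** Exactly one machine is idle in a scan that uses odd swaps, and none in a scan that uses even swaps. In both schemes the long-run fraction of odd scans is a.s. $1/2$. By the renewal-reward theorem, each machine is idle for a fraction $m/\mathbb E[T]$ of the scans and completes round trips at rate $1/\mathbb E[T]$. Summing over the $N+1$ machines gives $\tau=(N+1)/\mathbb E[T]$ and

$$\mathbb E[T]=2(N+1)\,m.\tag{3}$$

**Step 2: count along one ascent.** Start the clock at the beginning of a round trip and let $U$ be the duration of its ascent, so that $I_0=0$ and $I_U=N$. Define

$$\rho(i)=\sum_{k=1}^i\frac1{s_k},\qquad\text{so that}\quad\rho(0)=0,\quad\rho(N)=N+E(\mathcal P_N).$$

At a scan $n<U$ the machine is either offered a move or is idle. A move offered between $k-1$ and $k$ changes $\rho$ by $\varepsilon_n/s_k$ with probability $s_k$, and so by $\varepsilon_n$ on average. An idle scan changes $\rho$ by $0=\varepsilon_n+1$. Thus, on the event $\{n<U\}\in\mathcal F_n$,

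$$\mathbb E\big[\rho(I_{n+1})-\rho(I_n)\mid\mathcal F_n\big]=\varepsilon_n+\mathbf 1\{\text{idle at scan }n\}.$$

Sum over $n<U$ and take expectations, which is justified because the terms are bounded and $\mathbb E[U]<\infty$. The machine is never idle during the descent, so

$$N+E(\mathcal P_N)=\mathbb E\Big[\sum_{n<U}\varepsilon_n\Big]+m.\tag{4}$$

**Step 3: sum the directions.** Under SEO, the event $\{n<U\}$ is determined by the indices up to time $n$, so it is independent of $\varepsilon_n$. The sum in (4) has mean zero, and $m=N+E(\mathcal P_N)$.

Under DEO, adding (1) over $n<U$ gives

$$2\sum_{n<U}\varepsilon_n+\varepsilon_U-\varepsilon_0=2N.$$

The machine arrives at $0$ moving down and at $N$ moving up, so $\varepsilon_0=-1$ and $\varepsilon_U=1$. The sum in (4) equals $N-1$, and $m=1+E(\mathcal P_N)$.

Substituting these values of $m$ into (3) proves the theorem. ∎

### A.2 Two variants

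Neither variant is needed for the results above.

*Prescribed directions at the ends.* Suppose round trips run from the state $(0,-1)$ to $(N,+1)$ and back, as displayed in [15, Section 3.2]. Steps 1 and 2 are unchanged, and so is Step 3 for DEO. Under SEO, the event $\{U\ge n\}\in\mathcal F_{n-1}$ is independent of $\varepsilon_n$, so $\sum_{n=1}^U\varepsilon_n$ has mean zero. The sum in (4) then has mean $\varepsilon_0-\varepsilon_U=-2$, which gives

$$\mathbb E_{\rm SEO}[T]=2(N+1)\big(N+2+E(\mathcal P_N)\big).$$

The SEO formula of [15] should therefore be read with the convention of Section 2.4. DEO dominates under either convention.

*Random alternation.* Return to the convention of Section 2.4, and let the parity change after each scan independently with probability $p\in(0,1]$. The tail bound holds with $(p\min_i s_i)^{2N+2}$, and Steps 1 and 2 are unchanged. Identity (1) becomes

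$$\varepsilon_{n+1}=\xi_{n+1}\big(2(I_{n+1}-I_n)-\varepsilon_n\big),$$

where $\xi_{n+1}$ is a sign of mean $\theta=2p-1$, independent of $(\mathcal F_n,I_{n+1})$. In particular, $\mathbb E[\varepsilon_0]=-\theta$ and $\mathbb E[\varepsilon_U]=\theta$. Let $d$ be the mean of the sum in (4). Summing over $n<U$ gives $d+2\theta=\theta(2N-d)$, so $d=(N-1)(2-1/p)$ and

$$\frac1{2\tau}=m=1+E(\mathcal P_N)+(N-1)\frac{1-p}{p}.$$

SEO is the case $p=1/2$ and DEO is the case $p=1$.

## Appendix B Proof of Theorem 2

The limits follow from (2), Corollary 1 and $N\ge1/\|\mathcal P_N\|$, so it suffices to prove (2).

Let $\nu$ be the law of $V$ under $\pi_0$. Then $V^{(\beta)}$ has density $f_\beta(x)=e^{-\beta x}/\mathcal Z(\beta)$ with respect to $\nu$, where $\mathcal Z(\beta)>0$ is the normalizing constant. Put $k(x,y)=1+\operatorname{sgn}(y-x)$, with $\operatorname{sgn}0=0$, and

$$S(a,b)=\iint k(x,y)f_a(x)f_b(y)\,\nu(dx)\nu(dy),\qquad a,b\in[0,1].$$

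By definition, $s(a,b)$ is the integral of $\min\{f_a(x)f_b(y),f_a(y)f_b(x)\}$. This function is symmetric in $(x,y)$, and it equals $f_a(x)f_b(y)$ when $a\le b$ and $x\le y$. Hence $s(a,b)=S(a,b)$ for $a\le b$. This is Kofke's formula [7], with ties allowed.

**Upper bound.** For $\beta\in[0,1]$ we have $e^{-\beta x}\le1+e^{-x}$, and $(1+x^2)(1+e^{-x})$ is $\nu$-integrable by assumption. We may therefore differentiate twice under the integrals defining $\mathcal Z$ and $S$, so $S\in C^2([0,1]^2)$. We have $S(a,a)=1$. Using $\partial_bf_b(y)=-(y-\mathbb E[V^{(b)}])f_b(y)$ and then the symmetry between the two copies,

$$\partial_bS(a,b)\big|_{b=a}=-\mathbb E\big[\operatorname{sgn}\big(V_2^{(a)}-V_1^{(a)}\big)\,V_2^{(a)}\big]=-\lambda(a).\tag{5}$$

In particular $\lambda\in C^1([0,1])$. With $\delta_i=\beta_i-\beta_{i-1}$, Taylor's theorem gives

$$r_i=\int_{\beta_{i-1}}^{\beta_i}\lambda(\beta)\,d\beta+O(\delta_i^2),$$

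uniformly over schedules. The function $S$ is continuous and positive on the compact set $\{a\le b\}$, so the $s_i$ are uniformly bounded away from zero. Hence $r_i/s_i=r_i+r_i^2/s_i=r_i+O(\delta_i^2)$. Summing over $i$ and using $\sum_i\delta_i^2\le\|\mathcal P_N\|$ proves the upper bound.

**Lower bound.** We first show that

$$S(a,c)\le S(a,b)\,S(b,c)\qquad\text{for }a\le b\le c,\tag{6}$$

by the composition argument of total positivity [6]. Let

$$H=k(x,y)k(x',y')-k(x,y')k(x',y),\qquad D_{a,b}(x,x')=f_a(x)f_b(x')-f_a(x')f_b(x).$$

The function $H$ changes sign when $x$ and $x'$ are exchanged, and likewise for $y$ and $y'$. Since $S(b,b)=1$,

$$\begin{aligned}S(a,b)S(b,c)-S(a,c)&=\int H\,f_a(x)f_b(x')f_b(y)f_c(y')\,d\nu^{\otimes4}\\&=\int_{x<x',\;y<y'}H\,D_{a,b}(x,x')\,D_{b,c}(y,y')\,d\nu^{\otimes4}.\end{aligned}$$

On the last domain both factors $D$ are nonpositive, because $f_b/f_a$ and $f_c/f_b$ are nonincreasing. Also $H\ge0$ there. Indeed, if $k(x',y)>0$ then $x<x'\le y<y'$, and the first product in $H$ takes its maximal value $4$. This proves (6).

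Subtract $S(a,b)$ from both sides of (6), divide by $c-b$ and let $c\downarrow b$. By (5), we obtain $\partial_b\log S(a,b)\le-\lambda(b)$ for $a\le b<1$. Integrating from $b=a$ gives

$$\frac{r_i}{s_i}=\frac1{s_i}-1\ \ge\ \exp\Big(\int_{\beta_{i-1}}^{\beta_i}\lambda(\beta)\,d\beta\Big)-1\ \ge\ \int_{\beta_{i-1}}^{\beta_i}\lambda(\beta)\,d\beta.$$

Summing over $i$ yields $E(\mathcal P_N)\ge\Lambda$. ∎
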